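# On Mesa-Optimization from Raw Tokens: Emergence and Inner Misalignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained on next-token prediction may learn in context by running an optimizer in its forward pass. The known convergence proof for this mesa-optimization hypothesis on linear dynamics uses hand-made tokens that already pair each input with its successor. This fixes the inner objective in advance. We let the model learn the pairing. We study causal linear attention whose values, keys and queries are trainable short convolutions of the raw sequence $x_{t+1}=Wx_t$. All parameters are trained jointly by gradient flow from a Gaussian initialization with small attention matrices. First, in the long-context limit, we prove that *the flow almost surely converges to a global minimizer, whose forward pass is one step of gradient descent on an inner least-squares problem*. Second, we prove that *the inner problem is random*. It is a regression $c+1$ steps ahead, with $c$ selected by the initialization. For filters with $m+1$ taps, the mean of $c$ is exactly $(m-1)/3$. With $d$ depthwise channels and $m\ge2$, the probability that every channel adopts the next-token objective is at most $(2/3)^d$. All outcomes have the same pretraining loss, but only those with $c=0$ solve few-shot regression prompts. Third, the wrong objective survives training on long finite contexts. It also survives weak process noise, where it keeps the loss above the optimum by a constant factor forever.

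## 1 Introduction

Autoregressive (AR) pretraining produces models that adapt to their prompt, an ability called *in-context learning* (ICL). One proposed explanation is *mesa-optimization*: training installs an optimizer in the forward pass. When Hubinger et al. [3] introduced the term, they asked when a learned model is an optimizer, and how its objective can differ from the training loss. They called the second issue *inner alignment*.

Linear dynamics are the standard test case. Von Oswald et al. [2] found a two-part circuit in trained transformers. An early layer binds neighbouring tokens, and later layers run gradient descent (GD) on the resulting pairs. Sander et al. [4] described the optimal linear attention layer when the pairs are supplied. Zheng et al. [1], our starting point, proved that gradient flow reaches one-step GD from a scalar initialization, for diagonal $W$ and under a moment condition.

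The model of [1] receives the token $(0,x_t,x_{t-1})$, and its initialization selects $x_{t-1}$ as key and $x_t$ as value and query. Training only has to tune a step size. The emergence of the binding is therefore left unexplained, and the question of inner alignment cannot arise. In this paper we train the whole circuit and ask:

1. *Does AR training on raw tokens, from random weights, produce a mesa-optimizer?*
2. *If it does, is the inner objective next-token prediction?*

Our first contribution answers the first question positively (Section 4.1). Gradient flow almost surely turns each random filter into a pure delay and turns the attention layer into one step of GD. The result covers non-commuting transition matrices and needs no symmetry of the initial token.

Our second contribution answers the second question negatively (Section 4.2). The learned optimizer estimates $W^{c+1}$ and applies it to the stale token $x_{t-c}$, for a random lag $c$. We determine exactly which filter widths guarantee $c=0$. We also show that $c$, which is invisible in the pretraining loss, decides whether few-shot ICL works. To our knowledge, this is the first proof that training from random weights produces a mesa-optimizer whose objective is a proxy for the training objective.

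Section 4.3 shows that the proxy persists under finite contexts and weak noise. The main tool is a new landscape result (Lemma 5.2): a product of filters has only strict saddles and global minima among its nonzero critical points when the target is a delay. For general targets this is false [6].

## 2 Additional related work

### 2.1 Training dynamics of in-context learners

Zhang et al. [8] prove convergence to preconditioned GD on regression prompts whose inputs and labels are already paired. For Markov data, two-layer models trained in stages provably learn token binding and an induction head [9, 10]. Musat et al. [11] study which of several competing induction circuits wins during training.

Any linear attention layer can be read as a gradient step for regressing its values on its keys, and short convolutions are known to be able to form useful pairs [12]. Our subject is which regression training selects. Such convolutions appear in Primer [13] and RWKV [14]. With shared filters, our model is the linear version of the convolution-augmented attention of Li et al. [5]. They characterize its solutions for associative recall and ask when gradient methods converge to solutions that generalize.

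### 2.2 Convolutional landscapes and proxy objectives

Kohn et al. [6] identify linear convolutional networks with products of polynomials. They show that non-optimal critical points involve repeated roots and can be local minima. Diederen et al. [7] prove that gradient flow converges to some critical point. We use their polynomial viewpoint and conserved quantities. Goal misgeneralization [15] and seed-dependent behaviour outside the training distribution [16] are well documented experimentally.

## 3 Problem setup

**Elementary notations.** A star denotes conjugate transpose. We identify a filter $p=(p_0,\dots,p_m)$ with the polynomial $p(z)=\sum_ip_iz^i$. All norms are Euclidean, so $\|p\|$ is also the $L^2$ norm on the unit circle. Position in the sequence is $t$, and training time is $\tau$.

### 3.1 Data distribution

Let $d\ge2$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, with independent $\lambda_j$ uniform on the unit circle. Let $U$ be a unitary matrix and $w\in\mathbb C^d$, with $\Lambda,U,w$ independent. A sequence is generated by
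$$W=U\Lambda U^*,\qquad x_1=Uw,\qquad x_{t+1}=Wx_t,$$
and $x_t=0$ for $t\le0$.

**Assumption 3.1 (Initial token).** $\mathbb E\|w\|^6<\infty$, and with positive probability all coordinates of $w$ are nonzero.

This includes Gaussian $w$ and $w=\mathbf 1_d$. We write
$$\xi_j=|w_j|^2,\qquad \kappa_j=\mathbb E\xi_j^3,\qquad \eta_j=\mathbb E\xi_j^2/\mathbb E\xi_j^3 .$$

### 3.2 Model details

**Token mixing.** Channel $j$ has real filters $v_j,k_j,q_j$ of degrees at most $m_V,m_K,m_Q$, where $m_K\ge1$. They produce
$$x^V_{t,j}=\sum_av_{j,a}x_{t-a,j},\qquad x^K_{t,j}=\sum_bk_{j,b}x_{t-b,j},\qquad x^Q_{t,j}=\sum_cq_{j,c}x_{t-c,j}.$$

**Next-token prediction.** Let $A,B\in\mathbb R^{d\times d}$ be the merged key-query and projection-value matrices. Both are unconstrained. The prediction of $x_{t+1}$ is
$$\hat y_t=B\Big(\frac1{t-1}\sum_{i=1}^tx^V_i\,x_i^{K*}\Big)A\,x^Q_t .$$

All results hold in both of the following settings.

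* **Shared setting.** $U$ is Haar distributed, and all channels share three filters $v,k,q$. The model is then a two-layer linear transformer whose first layer has three heads with relative-position scores. Randomly permuting the coordinates of $w$ does not change the law of the sequence, so we take $w$ exchangeable and write $\eta_j=\eta$.
* **Depthwise setting.** $U=I$, as in [1, 4], and each channel has its own filters.

### 3.3 Training procedure

**Loss function.** Let $\theta$ collect $A$, $B$ and the filters. We use
$$L_T(\theta)=\frac1{T-2}\sum_{t=2}^{T-1}\frac12\,\mathbb E\|\hat y_t-x_{t+1}\|^2,\qquad L_\infty=\lim_{T\to\infty}L_T .$$
The limit exists by Lemma 5.1. We return to finite $T$ in Section 4.3.

**Assumption 3.2 (Gaussian initialization).** The filter entries are i.i.d. $\mathcal N(0,\sigma_0^2)$, for any $\sigma_0>0$. Independently, $A(0)=\varepsilon G_A$ and $B(0)=\varepsilon G_B$, where $G_A,G_B$ have i.i.d. standard Gaussian entries.

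**Optimization algorithm.** All parameters follow $\dot\theta=-\nabla L(\theta)$ simultaneously.

## 4 Main results

We first identify the limit of training, then study its inner objective, and finally perturb the training problem.

### 4.1 A mesa-optimizer emerges from raw tokens

Call a triple of lags $(a,b,c)$ *admissible* if $0\le a\le m_V$, $0\le c\le m_Q$ and $b=a+c+1\le m_K$.

**Definition 4.1.** A *delay solution* is a parameter with the following properties.

* $A$ and $B$ are diagonal. In the shared setting they are multiples of $I$.
* For each $j$, the filters $v_j,k_j,q_j$ are multiples of $z^{a_j},z^{b_j},z^{c_j}$, for an admissible triple.
* For each $j$, $B_{jj}A_{jj}\,v_{j,a_j}k_{j,b_j}q_{j,c_j}=\eta_j$.

**Theorem 4.1 (Global convergence, proof in Section 5).** *Suppose Assumptions 3.1 and 3.2 hold. The global minimizers of $L_\infty$ are exactly the delay solutions. Almost surely there is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, gradient flow on $L_\infty$ converges to a delay solution. Its lags are determined by the initial filters and do not depend on $\varepsilon,G_A,G_B$.*

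Substituting a delay solution into the model gives its forward pass.

**Corollary 4.1 (The learned optimizer, proof in Appendix A.5).** *In the shared setting, the trained model predicts $\hat y_t=\widehat Mx_{t-c}$ on every input sequence. Here $\widehat M$ is the result of one GD step from $M=0$, with step size $\eta/(t-1)$, on*
$$\frac12\sum_{i=1}^{t-b}\|x_{i+c+1}-Mx_i\|^2. \tag{1}$$
*In the depthwise setting, channel $j$ does the same on its scalar sequence, with $b_j,c_j,\eta_j$. The additional cross-channel terms have mean square $O(1/t)$ on the training distribution.*

The lags $(0,1,0)$ give the construction of [2], and $\eta$ is the long-context step size of [1]. Here the pairing of tokens and the structure of $A$ and $B$ are also products of training.

### 4.2 The inner objective is random

We call channel $j$ *aligned* if $c_j=0$, so that (1) is a next-token loss. Otherwise (1) is a proxy, which works in training because $W^{c+1}x_{t-c}=Wx_t$. The model is aligned if all its channels are.

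**Theorem 4.2 (Inner misalignment, proof in Appendix A.5).** *The random lags of Theorem 4.1 have the following properties.*

1. *In each channel, every admissible triple has positive probability. The model is almost surely aligned if and only if $m_Q=0$ or $m_K=1$.*
2. *If $m_V=m_K=m_Q=m\ge2$, then $(a_j,\,m-b_j,\,c_j)$ is exchangeable, and*
$$\mathbb E\,c_j=\frac{m-1}3,\qquad \mathbb P(c_j=0)\le\frac23 .$$
3. *In the depthwise setting the channels have independent lags. With the widths of part 2, the model is aligned with probability at most $(2/3)^d$.*

*Both probability bounds are equalities when $m=2$.*

The two-token window of [1] is thus the only common window length that guarantees alignment. Part 1 also gives a remedy for longer windows, which is to leave the query unfiltered.

To see the effect of the lag, we test the pretrained model on few-shot prompts, as in the experiments of [2]. We scale the inputs to match the learned step size.

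**Proposition 4.1 (Alignment decides few-shot ICL, proof in Appendix A.5).** *Fix a delay solution, a query $u$ and a matrix $M$. In the depthwise setting let $M$ be diagonal. Draw $u_1,u_2,\dots$ i.i.d. from $\mathcal N(0,\mathrm{diag}(2/\eta_j))$. On the prompt $(u_1,Mu_1,\dots,u_N,Mu_N,u)$, as $N\to\infty$,*
$$\hat y_{2N+1,j}\longrightarrow\begin{cases}(Mu)_j,&c_j=0,\\ 0,&c_j\ge1,\end{cases}\qquad\text{in probability.}$$

For example, take shared filters with three taps and $w=\mathbf 1_d$. Almost every run reaches $L_\infty=0$. With probability exactly $2/3$, the trained model learns every linear map from examples. With probability $1/3$, its answers tend to zero.

### 4.3 Beyond infinite and noiseless contexts

A larger key lag wastes examples in a finite context, and a stale query loses information under noise. One might expect either cost to repair the objective. Neither does when the cost is small.

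To compare parameters up to rescaling, define the effective weights
$$\Theta=B\otimes A\otimes v\otimes k\otimes q\ \ \text{(shared)},\qquad \Theta=(B_{js}A_{sl}v_{s,a}k_{s,b}q_{l,c})_{j,s,l,a,b,c}\ \ \text{(depthwise)}.$$
The loss $L_\infty$ is quadratic in $\Theta$. Each assignment of lags gives one value of $\Theta$ among the delay solutions.

**Theorem 4.3 (Finite contexts, proof in Appendix A.6).** *Fix an initialization from which the flow on $L_\infty$ converges to a delay solution $\theta^\infty$. Let $\theta_T(\tau)$ be the flow on $L_T$ from the same point. For every $\delta>0$ there are $T_0,\tau_0$ such that*
$$\|\Theta(\theta_T(\tau))-\Theta(\theta^\infty)\|\le\delta\qquad\text{for all }T\ge T_0\text{ and all }\tau\ge\tau_0 .$$

Next consider the stationary process
$$x_{t+1}=\rho Wx_t+\sqrt{1-\rho^2}\,\zeta_{t+1},\qquad 0<\rho<1,$$
where $x_1$ and the $\zeta_t$ are independent standard complex Gaussian vectors. Let $L^\rho$ be its long-context loss.

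**Theorem 4.4 (Weak noise does not restore alignment, proof in Appendix A.7).** *The minimum of $L^\rho$ is the Bayes risk $d(1-\rho^2)/2$, and an aligned model attains it. Fix an initialization from which the noiseless flow with $w=\mathbf 1_d$ converges to a delay solution with query lags $c_j$. For every $\delta>0$ and all $\rho$ sufficiently close to $1$, the flow $\theta^\rho$ on $L^\rho$ from that initialization satisfies*
$$L^\rho(\theta^\rho(\tau))\ \ge\ (1-\delta)\Big(1+\frac1d\sum_jc_j\Big)\min L^\rho\qquad\text{for all }\tau\ge0 .$$

With the equal widths of Theorem 4.2, the factor $1+\frac1d\sum_jc_j$ has mean $(m+2)/3$.

## 5 Proof skeleton

Theorem 4.1 follows from four lemmas. The first computes the loss. Put
$$h_s(\lambda)=v_s(\bar\lambda)k_s(\lambda),\qquad G_{jl}=\sum_sB_{js}A_{sl}\,\xi_s\,h_s(\lambda_s)\,q_l(\bar\lambda_l).$$

**Lemma 5.1 (Long-context loss, proof in Appendix A.1).** *The polynomials $L_T$ converge coefficientwise to $L_\infty=L_*+\mathcal E$, where $L_*=\frac12\sum_l\mathbb E\,\xi_l(1-\eta_l\xi_l)^2$. In the depthwise setting,*
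$$\mathcal E=\frac12\sum_{j,l}\mathbb E\,\xi_l\,\big|G_{jl}-\delta_{jl}\,\eta_l\xi_l\lambda_l\big|^2. \tag{2}$$
*In the shared setting, $\mathcal E$ is the Haar average of (2) evaluated at $(U^*AU,U^*BU)$. The zeros of $\mathcal E$ are exactly the delay solutions.*

Reverse the key filter by setting $k^\sharp(z)=z^{m_K}k(1/z)$, and let $n=m_K-1$. We use orthonormal coordinates $\theta=((\phi_j)_j,\psi)$.

* In the depthwise setting, $\phi_j=(A_{jj},B_{jj},v_j,k_j^\sharp,q_j)$, and $\psi$ lists the off-diagonal entries of $A,B$.
* In the shared setting there is one block, $\phi_1=(\mathrm{tr}A/\sqrt d,\ \mathrm{tr}B/\sqrt d,\ v,k^\sharp,q)$, and $\psi$ consists of the traceless parts of $A,B$.

Substituting $z=\bar\lambda$ in (2) shows that $\mathcal E=\sum_j\ell_j(\phi_j)$ when $\psi=0$. Each summand has the form
$$\ell(\alpha,\beta,p_1,p_2,p_3)=\frac\kappa2\,\|\alpha\beta f-\eta z^n\|^2,\qquad f=p_1p_2p_3. \tag{3}$$
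The constants $(\kappa,\eta)$ in (3) stand for $(\kappa_j,\eta_j)$ in the depthwise setting and for $(\kappa_1/d,\,d\eta_1)$ in the shared setting.

Learning to bind tokens therefore amounts to factorizing a monomial. The next lemma is the key step.

**Lemma 5.2 (Factorizing a delay, proof in Appendix A.2).** *Let $\gamma\ne0$, let $p_i$ range over real polynomials of degree at most $m_i$, and let*
$$F(p_1,\dots,p_N)=\tfrac12\|\gamma p_1\cdots p_N-z^n\|^2 .$$
*At every critical point with $p_1\cdots p_N\ne0$ and $F>0$, the Hessian of $F$ has a negative eigenvalue.*

The proof finds a root shared by two factors such that pulling its two copies apart radially lowers $F$. Critical points with zero output can be degenerate, and the next lemma shows how the flow leaves them.

**Lemma 5.3 (One block, proof in Appendix A.3).** *For almost every $p^0=(p_1^0,p_2^0,p_3^0)$ there are exponents $(n_1,n_2,n_3)$ with sum $n$ such that the following holds. Fix $|\alpha_0|\ne|\beta_0|$, and let $\phi^\varepsilon$ be the gradient flow of (3) from $(\varepsilon\alpha_0,\varepsilon\beta_0,p^0)$. There are times $\tau_\varepsilon=O(\log\frac1\varepsilon)$ and a zero $\phi^\infty$ of $\ell$, independent of $\varepsilon$ and with $p_i\propto z^{n_i}$, such that as $\varepsilon\to0$:*

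1. *$\phi^\varepsilon$ is uniformly bounded, and*
$$\int_0^{\tau_\varepsilon}(|\alpha|+|\beta|)\,d\tau=O(1),\qquad\int_0^{\tau_\varepsilon}\kappa|\eta f_n|\,d\tau=\log\tfrac1\varepsilon+O(1).$$
2. *For each $\delta>0$ there is $S_\delta$ such that $\|\phi^\varepsilon(\tau)-\phi^\infty\|\le\delta$ for all small $\varepsilon$ and all $\tau\ge\tau_\varepsilon+S_\delta$.*

*Every exponent triple with sum $n$ allowed by the degree bounds occurs on a nonempty open set of $p^0$. If the three bounds are equal, permuting the $p^0_i$ permutes the $n_i$.*

It remains to control the dense part of the matrices.

**Lemma 5.4 (Dense initialization, proof in Appendix A.4).** *Suppose every block satisfies the conclusions of Lemma 5.3, with limits $\phi_j^\infty$. Then there is $C_0$ such that the full flow satisfies $\theta(C_0\log\frac1\varepsilon)\to((\phi^\infty_j)_j,0)$ as $\varepsilon\to0$.*

**Proof of Theorem 4.1.** Lemma 5.1 identifies the minimizers. Almost surely Lemma 5.3 applies to every block. By Lemma 5.4, as $\varepsilon\to0$ the flow passes arbitrarily close to a fixed delay solution, whose lags are $(n_1,m_K-n_2,n_3)$ in each block. By Fact 1 in the appendix, the flow then converges to a nearby global minimizer. Nearby delay solutions have the same lags. ∎

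## 6 Conclusion and Discussion

In this model, AR training builds both halves of the mesa-optimization circuit from random weights. It reliably produces an optimizer, but the initialization chooses what is optimized. The choice determines few-shot ability and survives small perturbations that penalize it.

**Limitations.** We analyze linear attention, population gradient flow and uniformly distributed eigenvalue phases. Convergence is exact in the long-context limit and approximate for finite contexts. The thresholds on $\varepsilon$, $T$ and $\rho$ depend on the initialization and are not quantified. Strong noise, softmax or a residual path that favours lag zero may change the outcome. We use "misalignment" only for the mismatch between (1) and next-token prediction. The paper contains no experiments.

## Appendix A. Proofs

The gradient flow of a nonnegative polynomial exists for all $\tau\ge0$. We use two standard facts about such flows.

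**Fact 1** (consequences of the Łojasiewicz inequality [17, 18]). Every bounded trajectory converges to a critical point. Given a global minimizer and $\delta>0$, every trajectory starting close enough to it stays within distance $\delta$ and converges to a global minimizer.

**Fact 2** [19]. The initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a Lebesgue null set.

We also use that Laurent polynomials of bounded degree, in one or two variables, satisfy
$$\|p_1p_2p_3\|\ge c_0\|p_1\|\|p_2\|\|p_3\| \tag{4}$$
for some $c_0>0$. This follows from compactness of the unit spheres.

### A.1 Proof of Lemma 5.1

We first take $U=I$ and allow complex $A,B$.

**Step one: pass to the limit.** For large $t$ we have $\hat y_{t,j}=\sum_{r,s,l}Y^j_{rsl}$, where
$$Y^j_{rsl}=\frac{B_{jr}A_{sl}\,w_r\bar w_sw_l}{t-1}\sum_{a,b,c}v_{r,a}k_{s,b}q_{l,c}\sum_{i=\max(a,b)+1}^t\lambda_r^{i-1-a}\lambda_s^{-(i-1-b)}\lambda_l^{t-1-c}. \tag{5}$$
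If $r\ne s$, the terms of the inner sum are orthonormal, so $\mathbb E|Y^j_{rsl}|^2=O(1/t)$. If $r=s$, the inner sum equals $(t-\max(a,b))\lambda_s^{b-a}\lambda_l^{t-1-c}$. Hence
$$\hat y_{t,j}-x_{t+1,j}=\sum_lw_l\lambda_l^{t-1}(G_{jl}-\delta_{jl}\lambda_l)+O_{L^2}(t^{-1/2}).$$
The $G_{jl}$ have bounded degree in $\lambda$. For large $t$ the summands therefore have disjoint Fourier supports, which gives
$$L_T\to\frac12\sum_{j,l}\mathbb E\,\xi_l|G_{jl}-\delta_{jl}\lambda_l|^2 .$$
The degrees in $\theta$ are bounded, so pointwise convergence implies convergence of the coefficients.

**Step two: split off $L_*$.** The query filter is causal, so $q_l(\bar\lambda_l)\bar\lambda_l$ has no constant term. Thus
$$\mathbb E\big[h_s(\lambda_s)q_l(\bar\lambda_l)\bar\lambda_l\mid w\big]=0\qquad(s\ne l). \tag{6}$$
Also $\mathbb E\,\xi_l^2(1-\eta_l\xi_l)=0$. For the inner product weighted by $\xi_l$, the function $(1-\eta_l\xi_l)\lambda_l$ is therefore orthogonal to both $G_{ll}$ and $\xi_l\lambda_l$. Pythagoras' theorem gives (2).

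**Step three: find the zeros.** Delay solutions make (2) vanish. Conversely, let $\mathcal E=0$. By Assumption 3.1 there is a value of $w$ with no zero coordinate for which $G_{jl}=\delta_{jl}\eta_l\xi_l\lambda_l$ identically in $\lambda$, for all $j,l$.

By (6), only the term $s=l$ contributes to the coefficient of $\lambda_l$ in $G_{ll}$. So $B_{ll},A_{ll},q_l$ are nonzero, and $h_l$ contains a positive power.

For $s\ne l$, positive powers of $\lambda_s$ in $G_{sl}$ come only from $B_{ss}A_{sl}\xi_sh_s(\lambda_s)q_l(\bar\lambda_l)$. Hence $A_{sl}=0$. Now $G_{jl}=B_{jl}A_{ll}\xi_lh_l(\lambda_l)q_l(\bar\lambda_l)$, so $B$ is diagonal and
$$B_{ll}A_{ll}\,v_l(1/\lambda)\,k_l(\lambda)\,q_l(1/\lambda)=\eta_l\lambda .$$
Factors of a Laurent monomial are monomials, so $\theta$ is a delay solution.

**Step four: the shared setting.** Shared filters commute with $U$. Conditioning on $U$ and changing basis replaces $(A,B)$ by $(U^*AU,U^*BU)$, and the estimates above are uniform in $U$. If $\mathcal E=0$, these matrices are diagonal for every $U$, by continuity. So $A$ and $B$ are multiples of $I$. ∎

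### A.2 Proof of Lemma 5.2

Let $g=\gamma p_1\cdots p_N$. On complex polynomials define the linear functional
$$J(u)=\sum_i(g_i-\delta_{in})u_i .$$
Criticality means that $J(ug/p_i)=0$ whenever $\deg u\le m_i$. By linearity this holds for complex $u$ too. In particular,
$$J(g)=0,\qquad J\Big(\frac g{z-r}\Big)=0\quad\text{for each root }r\text{ of }g. \tag{7}$$
Moreover, $J(g/(z-r)^2)=0$ if $r$ is a multiple root of a single factor.

**Step one: an identity.** List the roots $r_i$ of $g$ with multiplicity. Then
$$zg'=\sum_i\Big(1+\frac{r_i}{z-r_i}\Big)g,\qquad z^2g''=\sum_{i\ne i'}\Big(1+\frac{r_i}{z-r_i}\Big)\Big(1+\frac{r_{i'}}{z-r_{i'}}\Big)g .$$
By (7), $J(zg')=0$. By (7) and partial fractions, $J$ also annihilates every summand of $z^2g''$ with $r_i\ne r_{i'}$.

Now apply $J$ to both sides of
$$\sum_i(i-n)^2g_iz^i=z^2g''+(1-2n)zg'+n^2g .$$
Writing $\mu_r$ for the multiplicity of the distinct root $r$, we obtain
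$$\sum_i(i-n)^2g_i^2=\sum_r\mu_r(\mu_r-1)\,r^2J\Big(\frac g{(z-r)^2}\Big). \tag{8}$$

**Step two: a descent direction.** If the left side of (8) vanished, $g$ would be a nonzero multiple of $z^n$. Then $J(g)=0$ would force $g=z^n$, contrary to $F>0$. So the left side is positive, and some multiple root $r$ satisfies
$$\varrho:=\mathrm{Re}\Big[r^2J\Big(\frac g{(z-r)^2}\Big)\Big]>0 .$$
This root is not a multiple root of any single factor. It is therefore a root of two factors, say $p_1$ and $p_2$.

Replace $r$ by $r(1+\delta)$ in $p_1$ and by $r(1-\delta)$ in $p_2$. If $r$ is not real, do the same with $\bar r$. The factors stay real and keep their degrees. The product $g$ is multiplied by $1-\delta^2r^2/(z-r)^2$, and in the non-real case also by $1-\delta^2\bar r^2/(z-\bar r)^2$.

Consequently $F$ changes by $-\varrho\delta^2+O(\delta^4)$ for real $r$, and by $-2\varrho\delta^2+O(\delta^4)$ otherwise. At a critical point, the second derivative along a smooth curve is the Hessian form of its velocity. So the Hessian has a negative eigenvalue. ∎

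### A.3 Proof of Lemma 5.3

Almost every $p^0$ has $\sigma:=\kappa\eta f_n(p^0)\ne0$. Replacing $(\beta,\eta)$ by $(-\beta,-\eta)$ if necessary, we assume $\sigma>0$.

**Step one: change time.** We use the hyperbolic structure familiar from deep linear networks [20]. Put
$$u=\frac{\alpha+\beta}2,\qquad \omega=\frac{\alpha-\beta}2,\qquad\Gamma=\kappa(\eta f_n-\alpha\beta\|f\|^2).$$
Let $N_i$ be multiplication by the two factors other than $p_i$, acting on the space of $p_i$. The flow is
$$\dot u=\Gamma u,\qquad\dot\omega=-\Gamma\omega,\qquad\dot p_i=-\kappa\,\alpha\beta\,N_i^\top(\alpha\beta f-\eta z^n).$$
Initially $(u,\omega)=\varepsilon(u_0,\omega_0)$ with $u_0\ne0$. The product $\mu=u\omega=\varepsilon^2u_0\omega_0$ is conserved.

Let $y=u^2$ and define a new time by $d\varsigma=y\,d\tau$. Then $\alpha\beta=y-\mu^2/y$, and
$$\frac{dy}{d\varsigma}=2\Gamma,\qquad\frac{dp_i}{d\varsigma}=-\kappa\Big(1-\frac{\mu^2}{y^2}\Big)N_i^\top(\alpha\beta f-\eta z^n). \tag{9}$$
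Setting $\mu=0$ gives a polynomial system. We call its solution from $(y,p)=(0,p^0)$ the *reference solution*. It depends only on $p^0$.

**Step two: leave the origin.** Fix a small neighbourhood of $(0,p^0)$ in which $\Gamma\ge\sigma/2$ whenever $\omega$ is small. Inside it, $|u|$ increases and $|\omega|$ decreases. So $\mu^2/y^2\le\omega_0^2/u_0^2$, and (9) has bounded speed. The solution therefore stays in the neighbourhood up to some time $\varsigma_1>0$ independent of $\varepsilon$.

On this interval $y\ge\varepsilon^2u_0^2+\sigma\varsigma$. Hence
$$\frac{\mu^2}y\le\varepsilon^2\omega_0^2,\qquad\int_0^{\varsigma_1}\frac{\mu^2}{y^2}\,d\varsigma\le\frac{\varepsilon^2\omega_0^2}\sigma .$$
By Grönwall's inequality, the solution is within $O(\varepsilon^2)$ of the reference solution on $[0,\varsigma_1]$.

Let $\tau_\varepsilon=\int_0^{\varsigma_1}d\varsigma/y=O(\log\frac1\varepsilon)$. Integrating over $[0,\tau_\varepsilon]$ gives
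$$\int|u|\,d\tau=\int_0^{\varsigma_1}\frac{d\varsigma}{\sqrt y}=O(1),\qquad\int|\omega|\,d\tau=o(1),\qquad\int\Gamma\,d\tau=\frac12\log\frac{y(\varsigma_1)}{y(0)}=\log\tfrac1\varepsilon+O(1).$$
Since $\kappa\eta f_n=\Gamma+O(|\alpha\beta|)$, the two integral estimates of the lemma follow. Furthermore, $\phi^\varepsilon(\tau_\varepsilon)$ converges to the point $\phi^1$ with $\alpha=\beta=\mathrm{sign}(u_0)\sqrt y$, where $(y,p)$ is the reference solution at $\varsigma_1$.

**Step three: the reference orbit converges.** The subspace $\{\alpha=\beta\}$ is invariant. For $y>0$, the reference system is a time change of the gradient flow on this subspace. Along it $d\ell/d\varsigma\le-2\Gamma^2$. So $\ell(\phi^1)$ is strictly below $\kappa\eta^2/2$, the loss of zero output.

The flow conserves each $\alpha^2-\|p_i\|^2$, as in [6, 7]. By (4), an unbounded orbit would have unbounded loss. The orbit of $\phi^1$ is therefore bounded. By Fact 1 it converges to a critical point $\phi^\infty$, at which $\alpha\beta f\ne0$.

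Apply Lemma 5.2 with $\gamma=\alpha\beta/\eta$. Either $\ell(\phi^\infty)=0$, or the Hessian of $\ell$ restricted to $\{\alpha=\beta\}$ has a negative eigenvalue at $\phi^\infty$. Call $p^0$ *bad* in the second case. The limiting filters depend on neither $\varsigma_1$ nor the sign of $u_0$, and the same is true of badness.

**Step four: bad initial filters are null.** Consider the map that sends $(\varsigma,p)$ to the reference solution at time $\varsigma$ started from $(0,p)$. Its Jacobian determinant at $(0,p^0)$ is $2\sigma\ne0$, so it is a local diffeomorphism.

It sends each pair with small $\varsigma>0$ and bad $p$ into the null set of Fact 2, written in the coordinates $(y,p)$. By Fubini's theorem, the bad $p$ near $p^0$ form a null set. Countably many such neighbourhoods cover $\{f_n\ne0\}$.

For all other $p^0$, the point $\phi^\infty$ is a zero of $\ell$. Its filters are thus monomials whose exponents sum to $n$. Continuous dependence on $\phi^\varepsilon(\tau_\varepsilon)$ over bounded time intervals, followed by Fact 1, gives part 2 and uniform boundedness.

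**Step five: the exponents.** For equal degree bounds, the reference system is equivariant under permutations of the $p_i$. This proves the permutation claim.

Next take $p_i^0=z^{n_i}$ with $\sum_in_i=n$. The flow keeps each $p_i$ a multiple of $z^{n_i}$. Its limit is a critical point at which $\alpha\beta f$ is a nonzero multiple of $z^n$, so it is a zero of $\ell$. By continuous dependence and Fact 1, all nearby $p^0$ lead to zeros with the same exponents. ∎

### A.4 Proof of Lemma 5.4

Let $\bar\phi_j$ be the flow of $\ell_j$ from $\phi_j(0)$, and let $\bar\theta=((\bar\phi_j)_j,0)$. Put $\tau_*=C_0\log\frac1\varepsilon$, with $C_0$ so large that $\tau_*-\tau_\varepsilon\to\infty$ for every block. Then $\bar\theta(\tau_*)$ tends to the claimed limit. It suffices to show that $\theta(\tau_*)-\bar\theta(\tau_*)\to0$. Constants below are uniform on a bounded neighbourhood of the trajectories $\bar\theta$.

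We use the following consequence of part 2 of Lemma 5.3. Suppose a bounded nonnegative quantity is $O(\|\bar\phi_j-\phi_j^\infty\|)$. Its integral over $[\tau_\varepsilon,\tau_*]$, with the $\tau_\varepsilon$ of block $j$, is $O(S_\delta+\delta\tau_*)$ for every $\delta>0$. That integral is therefore $o(\log\frac1\varepsilon)$.

**Step one: curvature within a block.** Let $\chi_j$ be the negative part of the least eigenvalue of $\nabla^2\ell_j(\bar\phi_j)$. At $\alpha=\beta=0$, the only nonzero second derivative of (3) is $\partial_\alpha\partial_\beta\ell=-\kappa\eta f_n$. Thus
$$\chi_j\le\kappa|\eta f_n|+C(|\alpha|+|\beta|).$$
The Hessian is positive semidefinite at $\phi_j^\infty$, so also $\chi_j=O(\|\bar\phi_j-\phi_j^\infty\|)$. Using the first bound before $\tau_\varepsilon$ and the second afterwards gives
$$\int_0^{\tau_*}\chi_j\,d\tau\le(1+o(1))\log\tfrac1\varepsilon. \tag{10}$$

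**Step two: transverse curvature.** We claim that
$$\mathcal E=\sum_j\ell_j(\phi_j)+\tfrac12\psi^\top H(\phi)\psi+O(\|\psi\|^3),$$
and that the negative part $\chi_0$ of the least eigenvalue of $H(\bar\phi)$ satisfies
$$\int_0^{\tau_*}\chi_0\,d\tau\le\big(\tfrac13+o(1)\big)\log\tfrac1\varepsilon. \tag{11}$$

*Depthwise setting.* For $j\ne l$ we have $G_{jl}=O(\|\psi\|)$. These terms of (2) contribute no linear part and a positive semidefinite quadratic part. For $j=l$, the residual in (2) is
$$R_l+\sum_{s\ne l}B_{ls}A_{sl}\,\xi_sh_s(\lambda_s)q_l(\bar\lambda_l),$$
where $R_l$ is its value at $\psi=0$. The only other terms of order at most two in $\psi$ are thus
$$B_{ls}A_{sl}\ \mathrm{Re}\,\mathbb E\big[\xi_l\overline{R_l}\,\xi_sh_s(\lambda_s)q_l(\bar\lambda_l)\big].$$
By (6), this expectation is $O(|A_{ll}B_{ll}|)$. Since $R_l=0$ at $\phi_l^\infty$, it is also $O(\|\phi_l-\phi_l^\infty\|)$. Its absolute value therefore has integral $o(\log\frac1\varepsilon)$ along $\bar\theta$, which proves (11).

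*Shared setting.* The function $\mathcal E$ is invariant under simultaneous orthogonal conjugation of $A$ and $B$. So it has no linear term in the traceless parts $A_0,B_0$. For Haar $U$,
$$\mathbb E\sum_l(U^*A_0U)_{ll}(U^*B_0U)_{ll}=\frac{\mathrm{tr}(A_0B_0)}{d+1}.$$
By (2) and (6), the quadratic part in $\psi$ at $\alpha=\beta=0$ is therefore $-\kappa\eta f_n\,\mathrm{tr}(A_0B_0)/(d+1)$. Hence
$$\chi_0\le\frac{\kappa|\eta f_n|}{d+1}+C(|\alpha|+|\beta|).$$
At the global minimizer $(\phi_1^\infty,0)$, the matrix $H$ is positive semidefinite. Since $d\ge2$, (11) follows in the same way as (10).

**Step three: comparison.** Let $\Delta_j=\phi_j-\bar\phi_j$. As long as $\|\theta-\bar\theta\|\le\varepsilon^{1/4}$, we have for almost every $\tau$
$$\frac{d\|\psi\|}{d\tau}\le(\chi_0+C\varepsilon^{1/4})\|\psi\|,\qquad\frac{d\|\Delta_j\|}{d\tau}\le(\chi_j+C\varepsilon^{1/4})\|\Delta_j\|+C\|\psi\|^2 .$$
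Initially $\|\psi\|=O(\varepsilon)$ and $\Delta_j=0$. For $\tau\le\tau_*$, Grönwall's inequality with (11) and then (10) gives
$$\|\psi\|\le\varepsilon^{2/3-o(1)},\qquad\|\Delta_j\|\le C\tau_*\,\varepsilon^{-1-o(1)}\,\varepsilon^{4/3-o(1)}=\varepsilon^{1/3-o(1)} .$$
Both are $o(\varepsilon^{1/4})$. For small $\varepsilon$ the threshold is therefore never reached before $\tau_*$, and the bounds hold at $\tau_*$. ∎

### A.5 Proofs of Corollary 4.1, Theorem 4.2 and Proposition 4.1

**Corollary 4.1.** At a shared delay solution,
$$\hat y_t=\frac\eta{t-1}\sum_{i=1}^tx_{i-a}x_{i-b}^*\,x_{t-c}=\Big(\frac\eta{t-1}\sum_{i=1}^{t-b}x_{i+c+1}x_i^*\Big)x_{t-c}.$$
The last sum is the negative gradient of (1) at $M=0$. In the depthwise setting, the term $Y^j_{jjj}$ of (5) is the scalar version of this expression. The other nonzero terms have $r\ne s$, so they have mean square $O(1/t)$. ∎

**Theorem 4.2.** The lags satisfy $(a,m_K-b,c)=(n_1,n_2,n_3)$. Gaussian measure gives positive mass to every nonempty open set, so by Lemma 5.3 each admissible triple has positive probability. An admissible triple with $c\ge1$ exists exactly when $m_Q\ge1$ and $m_K\ge2$. This proves part 1.

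For equal widths, the initial filters $v_j,k_j^\sharp,q_j$ are i.i.d. By Lemma 5.3, $(n_1,n_2,n_3)$ is exchangeable with sum $m-1$. Hence $\mathbb E\,n_3=(m-1)/3$. At least one entry is positive, and exactly one is when $m=2$. So $\mathbb P(n_3>0)\ge1/3$, with equality for $m=2$. This proves part 2.

In the depthwise setting, the lags of channel $j$ depend only on its own initial filters. This proves part 3. ∎

**Proposition 4.1.** Let $\Sigma=\mathrm{diag}(2/\eta_j)$. By the law of large numbers, the lag-$g$ averages $\frac1{2N}\sum_ix_{i+g}x_i^*$ of the prompt converge to limits $C(g)$ with
$$C(1)=\tfrac12M\Sigma,\qquad C(g)=0\quad(|g|\ge2).$$
If $M$ is diagonal, every $C(g)$ is diagonal, so the cross-channel terms of the depthwise model vanish in the limit.

The tokens $x_{2N+1-c}$ are bounded in probability, and $x_{2N+1}=u$. In the shared setting, the prediction is therefore $\eta\,C(c+1)\,x_{2N+1-c}+o_{\mathbb P}(1)$. In the depthwise setting, the same formula holds channel by channel. Both cases of the proposition follow. ∎

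### A.6 Proof of Theorem 4.3

**Step one: a trap.** The set of attainable $\Theta$ is closed. Indeed, every such $\Theta$ is attained with unit filters and with $B$ of unit norm (shared) or with unit columns (depthwise). In this representation $\|A\|=\|\Theta\|$, so closedness follows by compactness.

By Lemma 5.1, $\mathcal E$ has finitely many zeros in this set. After decreasing $\delta$, there is thus $\gamma>0$ such that $\mathcal E\ge\gamma$ on the sphere $\|\Theta-\Theta(\theta^\infty)\|=\delta$.

Choose $\tau_0$ at which the flow on $L_\infty$ is within $\delta/2$ of the centre and has $\mathcal E<\gamma/4$. By coefficientwise convergence, for large $T$ the point $\theta_T(\tau_0)$ is inside the sphere and has $L_T<L_*+\gamma/2$. Since $L_T$ is nonincreasing along its flow, that flow can never reach the sphere, provided that
$$\liminf_{T\to\infty}\ \inf_{\|\Theta(\theta)\|\le K}\big(L_T(\theta)-L_\infty(\theta)\big)\ge0\qquad\text{for every }K. \tag{12}$$

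In the shared setting, $L_T$ depends only on $\Theta$. The normalization above then reduces (12) to uniform convergence on bounded sets. In the depthwise setting, the terms of (5) with $r\ne s$ are not functions of $\Theta$. The next two steps handle them.

**Step two: unbalanced channels are costly.** Put
$$P_r=B_{:r}\otimes v_r,\qquad Z_s=(k_{s,b}A_{sl}q_{l,c})_{b,l,c},\qquad R=\max_{r,s}\|P_r\|\|Z_s\|.$$
Since $\Theta=(P_s\otimes Z_s)_s$, we have $\|P_s\|\|Z_s\|\le K$. From (5),
$$\mathbb E|Y^j_{rsl}|^2\le C\|P_r\|^2\|Z_s\|^2/t\qquad(r\ne s). \tag{13}$$
We claim that there are $R_0,t_0,c_1>0$ such that
$$\mathbb E\|\hat y_t-x_{t+1}\|^2\ge c_1R^2/t\qquad\text{whenever }R\ge R_0\text{ and }t\ge t_0. \tag{14}$$

Let $(r,s)$ attain $R>K$. Then $r\ne s$ and $\|P_s\|\|Z_r\|\le K^2/R$. Choose $j,l$ such that
$$|B_{jr}A_{sl}|\,\|v_r\|\|k_s\|\|q_l\|\ge R/d .$$
Let $\Omega\subset\mathbb Z^d$ be the set of exponent vectors in (5) for this $(r,s,l)$, over all $(a,b,c)$ and all $t/3\le i\le2t/3$. We project $\hat y_{t,j}-x_{t+1,j}$ onto the Fourier modes in $\Omega$.

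After division by $t$, the exponents of $Y^j_{r's'l'}$ lie within $O(1/t)$ of the segment
$$\{e_{l'}+\vartheta(e_{r'}-e_{s'}):0\le\vartheta\le1\},$$
where the $e_i$ are the coordinate vectors. The exponent of $x_{t+1,j}$ becomes $e_j$. Consider a point in the middle third of the segment of $(r,s,l)$.

* If $l\ne s$, its negative coordinate determines $s$ and $\vartheta$. Its positive coordinates then determine $l$ and $r$. It lies on no other segment.
* If $l=s$, it is an interior point of $[e_s,e_r]$. The only other segment containing it is that of $(s,r,r)$.

In neither case is the point $e_j$. For large $t$, the projection therefore sees only $Y^j_{rsl}$ and possibly $Y^j_{srr}$. By (13), the latter has $L^2$ norm $O(K^2/(R\sqrt t))$.

The modes in $\Omega$ are far from the ends of the sum over $i$. So the coefficient of the double sum in (5) at such a mode depends only on its class modulo $\mathbb Z(e_r-e_s)$. These class values are the coefficients of $v_r(1/\lambda_r)k_s(\lambda_s)q_l(1/\lambda_l)$ after setting $\lambda_r=\lambda_s$. Each class occurs at least $t/4$ times in $\Omega$.

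By (4) and $\mathbb E\,\xi_r\xi_s\xi_l>0$, the projection of $Y^j_{rsl}$ thus has norm at least a constant times $R/\sqrt t$. For large $R$ this dominates $Y^j_{srr}$, which proves (14).

**Step three: proof of (12).** Suppose first that $R^2\ge T/\sqrt{\log T}$. Averaging (14) over $t$ shows that $L_T$ is at least a constant times $\sqrt{\log T}$. Meanwhile $L_\infty$ is bounded on $\|\Theta\|\le K$.

Otherwise, discard the positions $t<T(\log T)^{-1/4}$. They form a vanishing fraction of all positions, and their losses are nonnegative. At the remaining positions, (13) shows that the terms with $r\ne s$ have mean square $O((\log T)^{-1/4})$. The terms with $r=s$ are linear in $\Theta$, so their loss converges to $L_\infty$ uniformly on $\|\Theta\|\le K$, by Appendix A.1. Hence $L_T\ge L_\infty-o(1)$ uniformly. ∎

### A.7 Proof of Theorem 4.4

Work in the eigenbasis of $W$, which conjugates $A$ and $B$ by $U$. Extend the process to a two-sided stationary one. Given $W$, its coordinates are independent Gaussian processes with
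$$\mathbb E\,x_{i+g,j}\bar x_{i,j}=\rho^{|g|}\lambda_j^g .$$
The covariances decay geometrically, so the empirical lag covariances converge in $L^4$, uniformly in $W$. Therefore
$$L^\rho=\tfrac12\,\mathbb E\|BS^\rho Ax^Q_t-x_{t+1}\|^2,\qquad S^\rho=\mathrm{diag}\Big(\sum_{a,b}v_{s,a}k_{s,b}\,\rho^{|b-a|}\lambda_s^{b-a}\Big)_s .$$

The innovation $\zeta_{t+1}$ is independent of the prediction, so $L^\rho\ge d(1-\rho^2)/2$. The delay solution with lags $(0,1,0)$ and unit gain predicts $\rho Wx_t$ and attains this bound.

The loss $L^\rho$ is quadratic in $\Theta$, with coefficients polynomial in $\rho$. At $\rho=1$ it equals the loss $L_\infty$ for $w=\mathbf 1_d$, by Appendix A.1. Step one of Appendix A.6 thus applies with $\rho\to1$ in place of $T\to\infty$. For any small $\delta'>0$ and all $\rho$ close to $1$, the flow eventually stays in the set $\|\Theta-\Theta(\theta^\infty)\|\le\delta'$.

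Given $W$, expand the error of coordinate $j$ in the orthonormal innovations. For $0\le i\le c_j$, the target $x_{t+1,j}$ has coefficient $\sqrt{1-\rho^2}\,(\rho\lambda_j)^i$ on $\zeta_{t+1-i,j}$.

The prediction can depend on this innovation only through query taps of channel $j$ with lag less than $c_j$. The corresponding entries of $\Theta(\theta^\infty)$ vanish. So the prediction's coefficient has modulus at most $C\delta'\sqrt{1-\rho^2}$, with $C$ independent of $\rho$ and $\delta'$. By Bessel's inequality, for all large $\tau$,
$$L^\rho(\theta^\rho(\tau))\ge\frac{1-\rho^2}2\sum_j\sum_{i=0}^{c_j}(\rho^i-C\delta')_+^2 .$$
Taking $\delta'$ small and then $\rho$ close to $1$ gives the stated bound for large $\tau$. The loss is nonincreasing, so the bound holds for all $\tau\ge0$. ∎
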